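# Subgame Perfect Equilibria Under the Probabilistic Serial Rule Are PSPACE-Hard for Four Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

The probabilistic serial (PS) rule becomes a game of perfect information if each agent chooses his next house only when his current one is finished, with simultaneous choices made in a fixed order. Aziz et al. (2015a) introduced this game and left open whether a subgame perfect Nash equilibrium can be computed in polynomial time. We show that computing the assignment of any exact pure subgame perfect equilibrium is PSPACE-hard, and that the associated decision problem is PSPACE-complete. This holds for four agents with strict preferences and additive utilities written in binary. For two agents, we compute the assignment of one such equilibrium in linear time from the rankings alone.

## 1 Introduction

The *probabilistic serial (PS)* rule divides houses among agents by simultaneous eating (Bogomolnaia and Moulin, 2001; Kojima, 2009). Everyone eats at unit speed and moves down his reported ranking as houses run out. An agent may gain by eating a popular house before his favourite one, so it is natural to ask what strategic agents end up with.

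Aziz et al. (2015a) studied pure Nash equilibria (PNE) of the game in which rankings are reported in advance. Building on the NP-hardness of best responses (Aziz et al., 2015b), they showed that verifying a PNE is coNP-complete and that finding one is NP-hard. These reductions use an unbounded number of agents. To argue that a PNE exists, they unfolded PS into a game tree, which we call the *eating game*, and took a subgame perfect Nash equilibrium (SPNE). They asked whether an SPNE can be computed in polynomial time. The eating game is of independent interest, since it describes PS when agents can watch the eating and react to it.

The closest results concern sequential allocation, in which agents take turns to pick whole items. For two additive agents, an SPNE is found by running the picks backwards (Kohler and Chandrasekaran, 1971; see also Levine and Stange, 2012). Kalinowski et al. (2013) proved PSPACE-hardness for an unbounded number of additive agents. Goldberg et al. (2026) proved PSPACE-hardness for two agents when one is submodular, and NP-hardness for eleven agents with OXS utilities. These reductions need many agents or non-additive utilities, and they concern a game in which nobody can join another agent on an item. We know of no earlier lower bound for the eating game.

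**Contributions.** We prove that computing the assignment of an exact pure SPNE of the eating game is PSPACE-hard for four agents with additive utilities written in binary. Thus backward induction has no polynomial-time replacement unless P = PSPACE. The reduction relies on the sharing of houses. It stores all past decisions in one number, the time by which one agent is ahead of the others, and each decision multiplies this number by a factor that we can prescribe. For two agents, we compute an SPNE assignment in linear time. We also show by example that the rankings read off an SPNE need not form a PNE.

## 2 Preliminaries

There are agents $1,\dots,n$ and $m$ houses of size one. Agent $i$ has a rational utility $u_i(h)$ for each house $h$. His utility for an allocation is the sum of his shares weighted by $u_i$. His preferences are *strict* if the numbers $u_i(h)$ are distinct.

**The Eating Game and Equilibria.** At time 0 all agents are *free*. The free agents move one at a time in increasing order of index, seeing all earlier moves. Each *picks* an unfinished house, possibly one that others are eating. Everyone then eats at unit speed until some house is finished, at which point its eaters become free. The game ends at time $m/n$. This is the tree of Aziz et al. (2015a), after contracting the steps in which an agent must continue with his current house.

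A house is *fresh* if nobody has picked it. Every agent moves at least once per unit of time, and a play has at most $nm$ moves. By induction on the number of finished houses, all event times and shares are multiples of $(n!)^{-m}$. An SPNE is a profile of pure strategies that is a Nash equilibrium after every history.

**Example 1 (Sharing averages times).** Suppose that exactly two agents eat a house, starting at times $s$ and $t$ with $|s-t|<1$. Both become free at time $(s+t+1)/2$. In particular, suppose that agents 2, 3 and 4 start three different houses at time 0 and agent 1 joins them in turn. The four agents are done with these houses at times $(7/8,\,1/2,\,3/4,\,7/8)$.

## 3 Complexity of Subgame Perfect Equilibria

**Theorem 1.** *For four agents with strict preferences and additive utilities written in binary, it is PSPACE-complete to decide whether some SPNE of the eating game gives agent 2 utility at least a given number. Hardness holds even for instances in which all SPNE give the same answer. Hence computing the assignment of any SPNE is PSPACE-hard.*

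We reduce from the following problem. Given positive integers $a_1,\dots,a_K$ and a target $a^*$ in binary, and quantifiers $Q_k\in\{\exists,\forall\}$, decide whether
$$Q_1b_1\in\{0,1\}\ \cdots\ Q_Kb_K\in\{0,1\}:\quad \sum_k a_kb_k=a^*.$$
This problem is PSPACE-complete (Travers, 2006; Fearnley and Jurdziński, 2013, Lemma 2). In the latter formulation each move selects one of two numbers, and subtracting the smaller gives the form above. Let $A=\sum_k a_k$, and assume $0\le a^*\le A$.

We first describe the instance and its intended plays. We then show that every SPNE follows an intended play. Finally, we adjust the utilities so that the choice among these plays solves the subset sum game.

### 3.1 The Instance

Agents 1 and 2 are the *players*. Agent 1 controls the universal bits and agent 2 the existential bits. We also call agent 1 the *hub*.

**Houses.** The instance consists of *rounds* $r=1,2,\dots$. Round $r$ has a *partner* $j_r\in\{2,3,4\}$, with $j_1=2$ and $j_{r+1}\ne j_r$. There are $K$ *choice rounds*, the last round is the *test round*, and the others are *mixing rounds*. Choice and test rounds have partner 2, and the rounds adjacent to them are mixing rounds with partner 3.

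A *private* house has an owner in $\{2,3,4\}$. The houses are as follows.

- There are private houses $o_2,o_3,o_4$, where $j$ owns $o_j$.
- Each round $r$ has private houses $p_r,q_r$ owned by $j_r$, except that the test round has no $q_r$.
- A mixing round also has private houses $s_r$ and $e_r$. The first is owned by $j_{r+1}$, and the second by the agent outside $\{1,j_r,j_{r+1}\}$.
- A choice or test round also has two *open* houses $c_r,d_r$.

These houses are *special*, and we denote their number by $\ell$. We add $50\ell$ *fillers*.

The houses are arranged in *tiers*. The first three tiers are $o_2,o_3,o_4$. Then, for $r=1,2,\dots$, come
$$p_r,\quad e_{r-1},\quad q_r,\quad s_r,\quad \{c_r,d_r\},$$
omitting those that do not exist. The fillers form the last tier.

Each agent has a *list* of houses, ordered by tier. A private house is on the lists of the hub and its owner, and is *forbidden* for the other two agents. Both open houses of a round are on the players' lists. In addition, $c_r$ is on the list of agent 3 and $d_r$ on that of agent 4. Fillers are on all lists. Open houses and fillers are forbidden for nobody.

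**Intended plays.** In an intended play each agent picks the first unfinished house on his list. The players' first picks among open houses are specified below.

Let $f^0=(7/8,1/2,3/4,7/8)$. Obtain $f^r$ from $f^{r-1}$ by replacing coordinates $1$ and $j_r$ with their average, and then adding one to every coordinate. The *spread* $\max_i f_i^r-\min_i f_i^r$ is $3/16$ for $r=1$ and never increases.

By Example 1, the hub and $j_r$ finish $p_r$ at time $f_1^r-1/2$ and $q_r$ at time $f_1^r$. The hub may first help to finish $s_{r-1}$, but this preserves the sum of the two arrival times at $p_r$. Each other agent $i$ starts his house of round $r$ at time $f_i^r-1$. Since the spread is below $1/4$, house $e_{r-1}$ is finished before $p_r$, and the hub never eats it.

In a choice round, the players find amounts $x=f_3^r-f_1^r$ of $c=c_r$ and $y=f_4^r-f_1^r$ of $d=d_r$. We will ensure that $0<x<y/3$. Then $c$ is finished first, agent 3 moves on, and the players finish $d$ with agent 4. A player's shares are as follows.

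| Own pick | Other player's pick | Share of $c$ | Share of $d$ |
|---|---|---|---|
| $c$ | $c$ | $x/3$ | $y/3-x/9$ |
| $c$ | $d$ | $x/2$ | $y/3-x/3$ |
| $d$ | $c$ | $0$ | $y/3+x/6$ |
| $d$ | $d$ | $0$ | $y/3$ |

In the $k$-th choice round, the player who controls $b_k$ is the *chooser*. He picks $c$ if $b_k=1$ and $d$ if $b_k=0$. The other player picks $c$. Agent 3 then leaves the round earlier than the other three by the *gap*
$$g=\frac{y-x}{3}+\frac{2x}{9}\,b_k=\frac{y-x}{3}\,\lambda_k^{b_k},\qquad \lambda_k=\frac{y-x/3}{y-x}. \tag{1}$$
We reset $f^r$ to these leaving times, which reduces the spread.

**Choosing the partners.** After each round, order agents 2, 3, 4 as (current partner, previous partner, third agent). After round 1 we use the order $(2,3,4)$. Let $(x,y)$ be the values of $f_i^r-f_1^r$ for the last two agents in this order. Taking the previous partner or the third agent as the next partner applies, respectively, the map
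$$B(x,y)=(-x/2,\ y-x/2)\qquad\text{or}\qquad F(x,y)=(-y/2,\ x-y/2).$$
Both $B^2$ and $F^3$ restore the order $(2,3,4)$.

**Lemma 1.** *Given a nonzero rational vector and rationals $0<w^-<w^+<1$, one can find in polynomial time a word in $B^2$ and $F^3$ that maps the vector into $J=\{(x,y):y>0,\ w^-<x/y<w^+\}$.*

*Proof.* The eigenvalues of $F$ are $(-1\pm i\sqrt7)/4$. For a suitable inner product, $F$ is therefore $1/\sqrt2$ times a rotation by an angle $\varphi$ with $2\cos2\varphi=-3/2$. This is not an algebraic integer, so $\varphi/\pi$ is irrational.

Regard cones as arcs on the circle of directions. The map $B^{-2}(x,y)=(4x,x+y)$ fixes the direction $(0,1)$ and has derivative 4 there. Fix an arc $I$ around this direction, bounded by rational vectors, on which $B^{-2}$ at least doubles lengths. By irrationality there is a constant $Q$ such that any $Q$ consecutive points of any $F^3$-orbit meet every open arc of length $|I|/2$.

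If $F^{3q}$ maps the given vector into $J$ for some $0\le q<Q$, we are done. Otherwise $|J|<|I|/2$. Some $F^{-3q}$ with $0\le q<Q$ then moves the midpoint of $J$ into the middle half of $I$, so that $F^{-3q}J\subseteq I$. We recurse on $B^{-2}F^{-3q}J$, which is at least twice as long as $J$. There are $O(1+\log(1/(w^+-w^-)))$ steps, each with a constant number of rational sign tests. ∎

Let $\sigma=10^{-3}$ and $\varepsilon=1/(100A^2)$. After round 1, apply $F^3$ a constant number of times to bring the spread below $\sigma$. After each choice round we have $(x,y)=g\cdot(-1,0)$, and we apply $B^2$. In both cases the resulting direction is independent of the bits.

If the $k$-th choice round is next, we append a word from Lemma 1 such that
$$1+\varepsilon a_k<\lambda_k<1+\varepsilon a_k+\varepsilon^2,$$
and make the last round so far that choice round. By (1), this condition is a rational interval for $x/y$ inside $(0,1/3)$.

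After the $K$-th choice round, the second round of $B^2$ is the test round. There $(x,y)=(-z,z)$ with $z=g/4$. As the round has no $q_r$, the players find $1/2-z$ of $c$ and $1/2+z$ of $d$.

By linearity and (1), $z=z_0\prod_k\lambda_k^{b_k}$, where $z_0$ is the value of $z$ when all bits are zero. Put $\xi=\sum_k(\lambda_k-1)b_k\le2\varepsilon A$. The product lies between $1+\xi$ and $1+\xi+\xi^2$, so
$$1+\varepsilon\sum_k a_kb_k\ \le\ z/z_0\ \le\ 1+\varepsilon\sum_k a_kb_k+\varepsilon/10. \tag{2}$$
Set $\theta=z_0(1+\varepsilon(a^*-1/4))$. Both $z$ and $\theta$ are below $\sigma$, and $z\ne\theta$.

**Utilities.** Let $v_i(h)$ be 1 if $h$ is on the list of agent $i$ and 0 otherwise, with two exceptions.

- In a choice round, $v_i(c)$ is $5/6$ for the chooser and $4/3$ for the other player.
- In the test round, $v_1(c)=1-2\theta$ and $v_1(d)=1+2\theta$.

An agent's *score* in a tier is the sum of his shares in that tier weighted by $v_i$. His *waste* is his total share of forbidden houses. Let $\Lambda$ be $6\cdot24^m$ times the denominator of $\theta$. In every play, scores and wastes are multiples of $1/\Lambda$. Let $R=\lceil100m\Lambda/(z_0\varepsilon)\rceil$.

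Like Aziz et al. (2015a), we use rapidly decreasing weights to control the agents. Set $u_i(h)=0$ if $h$ is forbidden for $i$. Otherwise, for $h$ in tier $\tau$, set
$$u_i(h)=1+R^{-\tau}v_i(h)+\kappa_i(h).$$
The *correction* $\kappa_i(h)$ is zero unless $i$ is a player and $h$ is the house $c$ of a choice round. We fix the corrections in Section 3.3, subject to $|\kappa_i(h)|\le3mR^{-\tau-1}$. We remove ties at the end.

For a house in tier $\tau$ that is not forbidden, $|u_i(h)-1|\le2R^{-\tau}$. Since $R>5m\Lambda$, an agent compares any two plays as follows.

**(P)** He prefers the play with less waste. If his waste is the same, and so are his shares of all houses on his list before tier $\tau$, he prefers the play with the higher score in tier $\tau$.

### 3.2 Equilibrium Play

Fix any SPNE. An agent *secures* a score if, against the others' equilibrium strategies, he can obtain at least that score without further waste. Consider the first tier with an unfinished house on his list. By (P), his equilibrium score there is at least any score that he secures.

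The first lemma needs proof because an agent might eat a forbidden house early to avoid being left with several at the end.

**Lemma 2.** *After any history, an agent who moves at time at most $\ell+3$ incurs no further waste in equilibrium.*

*Proof.* We prove this for moves at time $t\le\ell+3+5(\ell-k)$, by induction on the number $k$ of fresh special houses. Fillers are available at all times considered. By (P), it suffices to give the mover $j$ a strategy without further waste.

If $k=0$, he picks fillers, and only fillers remain after time $t+1$. If some fresh special house is not forbidden for him, he picks it and the induction hypothesis applies to his next move.

Otherwise $j\ne1$, and the first fresh special house $h$ is private with an owner $b\ne j$. Let $j$ pick the hub's current house whenever it is a filler, and any filler otherwise, until someone picks a fresh special house. He then returns to his equilibrium strategy. If that pick occurs by time $t+4$, the induction hypothesis completes the proof. Suppose it does not.

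By time $t+1$ all special houses that are not fresh are finished. By time $t+2$ agent $j$ has joined the hub, and from then on the hub moves between any two consecutive moves of $j$. Agent $b$ moves during $(t+2,t+3]$. Hence, by time $t+4$, there are a move of $b$ and a move of the hub with no move of $j$ between them. These two nodes have the same equilibrium outcome.

At both nodes $h$ is the first unfinished house. If the mover picks it, the induction hypothesis keeps everyone but $b$ and the hub away from it. So the hub secures $1/2$ of $h$. Agent $b$ secures more than $1/2$, because the hub is occupied with a filler when $b$ moves. The common outcome thus allocates more than all of $h$, a contradiction. ∎

All deviations below take place before time $\ell+3$, and we use Lemma 2 without further mention.

The choice rounds divide an intended play into *stages*. The first stage starts at the root. Each later stage starts just after agent 3 has picked $p_{r+1}$ following a choice round $r$.

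Fix the start of a stage and a private house $h$ before the next open tier. Call a history extending this start *$h$-regular* if no forbidden house has been picked and the following holds for every move in the stage: if the mover's list had an unfinished house no later than $h$, he picked the first such house. In an $h$-regular history the houses up to $h$ are eaten exactly as intended. Indeed, once an agent has finished those on his list, the remaining ones are forbidden for him.

**Lemma 3.** *Equilibrium moves preserve $h$-regularity.*

*Proof.* We use induction along the order of houses. We may assume that $h$ is the first unfinished house on the mover's list. Let $b$ own $h$, and let $T$ be the intended time at which all earlier houses are finished. By induction, the hub eats earlier houses until $T$ and is free at $T$. This remains true if $b$ picks another house that is not forbidden instead of $h$.

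Suppose the move is at time $T$. If the other of the two agents is already on $h$, picking $h$ secures half of its remainder, and any other pick gives less. Otherwise the mover is the hub and $b$ is free. Picking $h$ secures $1/2$, whereas any other pick lets $b$ secure more than $1/2$.

Now suppose $b$ moves at time $t<T$. Picking $h$ secures $\min\{1,(1+T-t)/2\}$. Suppose he picks another house, which occupies him for a time $\delta>0$. At time $T$ the hub secures half of the remainder of $h$. So $b$ gets at most
$$\frac{1+\max\{0,\,T-t-\delta\}}{2}.$$
This is strictly worse provided that $\delta>T-t-1$. We check this inequality for each kind of house.

- For $o_j$, $p_r$ and $q_r$ we have $T-t<1$.
- For $s_r$ we have $T-t-1\le1/4$. The hub and $j_r$ eat earlier houses until $T$, and the fourth agent does so at least until $t-1/4$. The house that $b$ picks thus has remainder at least $3/4$, and at most two eaters before $T$. So $\delta\ge\min\{3/8,T-t\}$.
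- For $e_r$, the time $T$ is the finishing time of $p_{r+1}$, so $T-t-1\le3/4$. All other agents eat earlier houses at least until $t+3/4$. Until then $b$ is alone on a house that was fresh, so $\delta>3/4$. ∎

**Lemma 4.** *From the start of a stage, agents 3 and 4 pick $c$ and $d$, respectively, as soon as they finish their private houses of that stage.*

*Proof.* Shift time so that $f_1^r-1=0$ in the round concerned. Agents 3 and 4 make these picks during $[-\sigma,\sigma]$. By Lemma 3, the players eat private houses until time $T$, where $T=1$ in a choice round and $T=1/2$ in the test round.

Suppose one of agents 3 and 4 picks his intended house and the other picks a different house. The former eats alone until time $\min\{T,1-\sigma\}$ and gets at least a quarter of what is then left. He thus secures $\beta$, where $\beta=1-2\sigma$ in a choice round and $\beta=5/8-\sigma$ in the test round.

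Name the two agents $X,Y$ and their intended houses $h,h'$. Assume that either $X$ moves first or $Y$ has already picked $h'$. We show that $X$ gets less than $\beta$ of $h$ if he does not pick it. Applying this to the later mover and then to the earlier one proves the lemma.

The house that $X$ picks lasts at least until time $1/2-\sigma$. So by time $T$ he has eaten at most $T-1/2+\sigma$ of $h$. Let $\rho,\rho'$ be the remainders of $h,h'$ at time $T$, and let $P,P'$ be the players' combined shares of them. By staying in the tier, a player can eat at least $(\rho+\rho')/4$ of it. Comparing scores gives
$$P+P'\ge\mu(\rho+\rho')/2,$$
where $\mu$ bounds from below the ratio of a player's smaller value $v_i$ in the tier to his larger one. We can take $\mu=3/4$ in a choice round and $\mu=0.99$ in the test round.

There are two cases for $h'$.

(a) One of $X,Y$ picks $h'$ at the move in question. Then $\rho'\le1-T+\sigma$. As he stays on $h'$, we have $P'\le2\rho'/3$.

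(b) Neither does. Then $X$ moved first and $Y$ could have secured $\beta$, so $P'\le1-\beta$. In the test round we also have $\rho'\ge1-2\sigma$.

In a choice round, both cases give $P'\le2\sigma$. The share of $X$ is therefore at most
$$\min\{1/2+\sigma+\rho,\ \ 1-3\rho/8+2\sigma\}<0.91<\beta.$$
In the test round, both cases give $P'\le0.495\rho'+0.09$. Hence $P\ge0.495\rho-0.09$, and the share of $X$ is at most $\sigma+\rho-P<0.6<\beta$. ∎

**Lemma 5.** *In a choice round, the chooser picks $c$ or $d$ and the other player picks $c$. After either pick of the chooser, play proceeds as intended to the start of the next stage.*

*Proof.* The tier is over within time $\sigma$, while any other house lasts at least $1/4$. A player who leaves the tier gets nothing more from it, and one who stays gets a positive amount. So both players stay until $d$ is finished.

When $c$ is finished, agent 3 secures more than half of $p_{r+1}$ by picking it. Any other pick occupies him at least until $d$ is finished, and the hub then secures half of $p_{r+1}$. So agent 3 moves as intended, and the table of shares applies.

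For the player with $v_i(c)=4/3$, both of the first two rows give the score $y/3+x/3$. The last two give at most $y/3+x/6$. He therefore picks $c$, whether he moves first or second. ∎

The chooser's score is $y/3+x/6$ after either pick. Thus neither player's score depends on the bit, although his shares do.

**Lemma 6.** *In the test round, the score of player $i$ is $L_i(z)+\psi_i(z)$, where $L_i$ is affine with slope at most 1 in absolute value, and*
$$\psi_1(z)=\frac{|z-\theta|}{9},\qquad \psi_2(z)=\begin{cases}-2z/9&\text{if }z>\theta,\\-4z/9&\text{if }z<\theta.\end{cases}$$

*Proof.* Measure time from the players' arrival. By any time $t\le1/2-z$, at least $t$ has been eaten from each of $c$ and $d$, and so at most $2t$ from fillers. A player who starts with a filler therefore eats at most $2z$ of the tier. If the players pick different open houses, each eats at most $1/4+z$ of it.

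Suppose they pick the same open house. When it is finished, the other has a remainder within $2z$ of $1/3$. A player who joins it gets at least a quarter of this remainder. A player who picks a filler gets at most $2z$ of it, because the filler has at most three eaters in the meantime. So both players join it. The third free agent has only fillers left on his list, and picks one by (P). Each player's shares of $(c,d)$ are then
$$\Big(\tfrac16-\tfrac z3,\ \tfrac19+\tfrac{4z}9\Big)\ \text{ if $c$ is first},\qquad \Big(\tfrac19-\tfrac{4z}9,\ \tfrac16+\tfrac z3\Big)\ \text{ if $d$ is first}.$$
Both totals exceed $1/4+z$, so agent 2 copies agent 1.

Starting with $c$ rather than $d$ changes the score of agent 1 by $2(z-\theta)/9$, and that of agent 2 by $2z/9$. Hence $c$ is first exactly when $z>\theta$. To obtain $L_1$ and $L_2$, add $(z-\theta)/9$ and $4z/9$, respectively, to the scores when $d$ is first. ∎

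### 3.3 Proof of Theorem 1

By Lemmas 3 to 6, every SPNE follows an intended play from the start of every stage. It remains to determine the bits.

**The corrections.** For a player $i$, let $V_{i,k}$ be the sum of his shares of the special houses after the $k$-th choice round, weighted by $u_i(h)-1$. Let $g$ be the gap after that round, and let $\tau$ be the tier of its open houses. Let $W=R^{-\tau^*}$, where $\tau^*$ is the open tier of the test round. Working backwards from $k=K$, we arrange that
$$V_{i,k}=\alpha_{i,k}+\gamma_{i,k}\,g+W\psi_i(z),\qquad|\gamma_{i,k}|\le2mR^{-\tau-1}, \tag{3}$$
where $\alpha_{i,k}$ and $\gamma_{i,k}$ do not depend on any bit.

Within the stage that follows, all differences $f_j^r-f_1^r$ are fixed multiples of $g>0$. Their signs decide whether the hub joins a house $s_r$. Hence all shares of the stage's private houses are affine in $g$. With Lemma 6, this gives the identity in (3) for $k=K$.

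Suppose (3) holds for $k$. By (1), changing $b_k$ from 0 to 1 increases $g$ by $2x/9$. It leaves both players' scores in tier $\tau$ unchanged. It raises the chooser's share of $c$ by $x/3$ and lowers the other player's by $x/6$. Set
$$\kappa_i(c)=-\tfrac23\gamma_{i,k}\ \text{ for the chooser},\qquad\kappa_i(c)=\tfrac43\gamma_{i,k}\ \text{ for the other player}.$$
For both players, the contribution of tier $\tau$ plus $\gamma_{i,k}g$ is now independent of $b_k$. It is linear in $(x,y)$, and hence in the previous gap. This gives the identity for $k-1$. For $k=1$, the pair $(x,y)$ is a constant.

To bound $\gamma_{i,k}$, set all later bits to zero. Every later share before tier $\tau^*$ is then affine in $g$. Its slope is at most 1 in absolute value, since it differs from its limit as $g\to0$ by at most the spread, which is at most $g$. The same slope bound holds for $L_i(z)$. All later weights are at most $2R^{-\tau-1}$, which gives the bound in (3). The required bound on $\kappa_i(c)$ follows.

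Each of the $K$ steps forms rational linear combinations with coefficients of polynomial length. So the utilities are computed in polynomial time.

**The bits.** In an intended play the utility of player $i$ is
$$C_i+W\psi_i(z)+\eta_i,$$
where $C_i$ is a computable constant. The term $\eta_i$ comes from the score in the filler tier, and satisfies $0\le\eta_i\le mW/R\le Wz_0\varepsilon/100$.

Call the play a *hit* if $\sum_ka_kb_k=a^*$, and a *miss* otherwise. By (2), the number $(z-\theta)/(z_0\varepsilon)$ lies in $[0.25,0.35]$ for a hit. For a miss it is at most $-0.65$ or at least $1.25$. Also $z_0\le z<1.1z_0$.

It follows that $\psi_1$ is larger on every miss than on every hit, and $\psi_2$ is larger on every hit than on every miss. Both margins are at least $z_0\varepsilon/30$, which outweighs $\eta_i$.

Thus the outcome from a choice of agent 2 is a hit exactly when one of his two picks leads to a hit. The outcome from a choice of agent 1 is a hit exactly when both of his picks do. By backward induction, every SPNE ends in a hit if the quantified statement is true, and in a miss otherwise. The utility of agent 2 is strictly above
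$$C_2-\tfrac29Wz_0\big(1+\varepsilon(a^*+\tfrac12)\big)$$
on hits and strictly below it on misses.

**Strict preferences.** All house utilities, all utilities of plays, and this threshold are multiples of $1/D$ for some integer $D$ of polynomial length. Add $t/(4m^2D)$ to every agent's utility for the $t$-th house. Preferences become strict, and every strict comparison between two plays, or with the threshold, is preserved. Every SPNE of the new instance is therefore an SPNE of the old one and gives the same answer.

**Membership.** A play of a subgame arises from an SPNE exactly when, at each of its nodes, every alternative move leads to a subgame with an SPNE play that is no better for the mover. We can test this recursively by enumerating plays. The recursion has depth at most $nm$ and uses polynomial space at each level. ∎

## 4 Case of Two Agents

Two agents always become free together, so whenever agent 1 moves, a set $S$ of whole houses remains. We adapt the reversal idea of Kohler and Chandrasekaran (1971). A separate proof is needed because a house can be shared and an agent cannot leave it halfway.

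The *discard process* on $S$ proceeds in steps. In each step both agents discard their least preferred remaining house, taking half each if it is the same house. This is PS on the reversed rankings. Let $D_i(S)$ be the fractional bundle discarded by agent $i$.

**Lemma 7.** *Let $|S|\ge2$ and $\{i,j\}=\{1,2\}$. Let $x$ be the least preferred house of $i$ in $S$, and let $a$ be the last house that $i$ discards from $S\setminus\{x\}$. Then $D_j(S)=D_j(S\setminus\{x\})+y/2$ for some $y\in S$ with $u_j(y)\le u_j(a)$.*

*Proof.* Let $w$ be the least preferred house of $j$ in $S$, and $x'$ that of $i$ in $S\setminus\{x\}$. If $w\in\{x,x'\}$, take $y=w$. Otherwise $j$ discards $w$ in the first step of both processes. They continue on $S'=S\setminus\{x,w\}$ and on $S'\setminus\{x'\}$. If $S'=\{x'\}$, take $y=x'=a$. Otherwise apply induction to $S'$ and $x'$. ∎

**Theorem 2.** *For two agents with strict rankings over a set $H$ of houses, there is a strategy profile that is an SPNE for all additive utilities consistent with the rankings. It gives $D_2(H)$ to agent 1 and $D_1(H)$ to agent 2. This assignment can be computed from the rankings in linear time.*

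*Proof.* We use induction on the remaining set $S$, the case $|S|\le1$ being trivial. Suppose agent 1 picks $x$. Put $S'=S\setminus\{x\}$, and let $a$ and $b$ be the last houses discarded from $S'$ by agents 2 and 1, respectively.

If agent 2 picks $x$, he gets $D_1(S')+x/2$. If he picks $y\in S'$, he gets all of $S'$ except $D_2(S'\setminus\{y\})$.

Removing a house from a run of PS never delays the finishing of another. Indeed, as long as no remainder is larger in the smaller run, a house with the same positive remainder in both runs has at least as many eaters there. So at each time, agent 2 discards a house at least as good from $S'\setminus\{y\}$ as from $S'$. Hence $D_2(S'\setminus\{y\})$ is worth at least $D_2(S')-a/2$ to him. For $y=b$ these two bundles coincide.

It is therefore optimal for agent 2 to pick $x$ if he prefers $x$ to $a$, and to pick $b$ otherwise. He receives
$$E(x)=D_1(S')+e/2,$$
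where $e$ is his favourite of $x$ and $a$.

Let agent 1 pick the last house that agent 2 discards from $S$. If this house is split in the last step, then $e=x$. If not, the other house of that step is $a=b=e$. In both cases $E(x)=D_1(S)$.

For any other $x$, we must show that $E(x)$ is worth at least $D_1(S)$ to agent 1. The steps before $x$ is discarded are common to $S$ and $S'$, and deleting them does not change $a$. So assume that $x$ is some agent's least preferred house in $S$, and apply Lemma 7.

- If that agent is 1, then $D_1(S)=D_1(S')+x-y/2$, and $u_1(x)-u_1(y)/2\le u_1(x)/2\le u_1(e)/2$.
- If that agent is 2, then $e=a$ and $D_1(S)=D_1(S')+y/2$ with $u_1(y)\le u_1(a)$.

The strategies depend only on the rankings, and the discard process scans each ranking once. ∎

Aziz et al. (2015a) turn an SPNE into a reported profile by listing each agent's houses in the order eaten, with the other houses last. This step can fail.

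**Example 2.** Let the rankings be $h_1,h_2,h_3,h_4$ and $h_2,h_1,h_4,h_3$. In the SPNE of Theorem 2, agent 1 eats $h_1,h_3$ and agent 2 eats $h_2,h_4$. Against any report beginning with $h_2,h_4$, agent 1 can report $h_2,h_1,h_3,h_4$. He then gets $h_1+h_2/2+h_3/2$, which he strictly prefers to $h_1+h_3$. So the profile read off this SPNE is not a PNE, although the threat profile of Aziz et al. (2015a) is one.

## 5 Conclusions

An SPNE assignment of the eating game can be found in linear time for two agents, and is PSPACE-hard to find for four. The case of three agents remains open, and our construction does not cover each fixed number above four. The reduction uses exponentially small differences in utilities and in time. It would be interesting to know whether hardness persists for approximate equilibria, or for Borda or lexicographic preferences.

## References

- H. Aziz, S. Gaspers, S. Mackenzie, N. Mattei, N. Narodytska, and T. Walsh (2015a). Equilibria under the probabilistic serial rule. In *Proc. of IJCAI*. arXiv:1502.04888.
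- H. Aziz, S. Gaspers, S. Mackenzie, N. Mattei, N. Narodytska, and T. Walsh (2015b). Manipulating the probabilistic serial rule. In *Proc. of AAMAS*. arXiv:1501.06626.
- A. Bogomolnaia and H. Moulin (2001). A new solution to the random assignment problem. *Journal of Economic Theory*, 100(2):295–328.
- J. Fearnley and M. Jurdziński (2013). Reachability in two-clock timed automata is PSPACE-complete. arXiv:1302.3109.
- P. W. Goldberg, A. Hollender, and G. Tyrovolas (2026). Equilibria of round-robin: Computational hardness and fairness for few subadditive agents. arXiv:2609.18309.
- T. Kalinowski, N. Narodytska, T. Walsh, and L. Xia (2013). Strategic behavior when allocating indivisible goods sequentially. In *Proc. of AAAI*.
- D. A. Kohler and R. Chandrasekaran (1971). A class of sequential games. *Operations Research*, 19(2):270–277.
- F. Kojima (2009). Random assignment of multiple indivisible objects. *Mathematical Social Sciences*, 57(1):134–142.
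- L. Levine and K. E. Stange (2012). How to make the most of a shared meal: Plan the last bite first. *American Mathematical Monthly*, 119(7). arXiv:1104.0961.
- S. Travers (2006). The complexity of membership problems for circuits over sets of integers. *Theoretical Computer Science*, 369:211–229.
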